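# Drawdown of the Distributional Robust Kelly Strategy: Sharp Limits under Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kelly gambler who knows the distribution of returns sees her wealth ever fall to a fraction $\alpha$ of its current value with probability at most $\alpha$. Sun and Boyd proposed the distributional robust Kelly strategy, which maximizes worst-case log growth over an uncertainty set, and asked about its drawdown probability. We determine how much of the classical guarantee survives, for finitely many outcomes, nonnegative bets and a cash option.

The bound $\alpha$ holds for all return matrices and all levels exactly when the uncertainty set is the base polytope of a submodular function, such as a box. For power divergence balls of order $a>1$ and any fixed radius, the worst drawdown probability over all markets is exactly $\alpha^{1-1/a}$. This is $\sqrt\alpha$ for Pearson's $\chi^2$. For $a\le 1$ and any nontrivial radius it is $1$. For Kullback–Leibler balls it is $1$ even when the gain per round is capped arbitrarily close to zero.

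We also bound all adaptive strategies, with drawdown measured from any time and no common bound on payoffs. For Kullback–Leibler, Hellinger, norm, Wasserstein and moment sets, the fraction of the robust growth rate that can always be kept under a drawdown probability limit $\beta<1$ is exactly $1-\alpha$. In the worst case, tolerating a 99% chance of the drawdown allows no more growth than forbidding it.

## 1 Introduction

The Kelly strategy [2, 3] is best known for its long-run growth, but it also controls losses. The reciprocal of its wealth is a supermartingale. So the chance of ever losing half of one's wealth is at most $1/2$, and the chance of ever losing 99% is at most 1%, whatever the odds.

Sun and Boyd [1] replace the known distribution by a set of distributions. Their Theorem 7 compares the robust strategy with any other through an expected wealth ratio, with an *infimum* over the set. A drawdown guarantee needs that comparison, against cash, with a *supremum*. In their Section 5 they ask for the drawdown probability of the robust strategy, and for a comparison with robust mean-variance betting.

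We find exactly how far their comparison can be strengthened in this direction. The answer depends on the shape of the uncertainty set. The robust bet is sized for the distribution with the least growth, and it can be much too large for another member of the set that has more growth and more risk.

**Markets.** There are $K$ outcomes and $n$ bets. The random return vector $r$ is the column of $R\in\mathbb R_+^{n\times K}$ indexed by the outcome. The last bet is cash and always returns $1$. An allocation $b$ lies in the probability simplex $S_n$, and $e_n$ is the all-cash allocation. A *market* is a pair $(R,\Pi)$ with $\Pi\subseteq S_K$ nonempty, compact and convex.

**Distributional robust Kelly gambling.** A *robust Kelly bet* $b^\star$ attains
$$g=\max_{b\in S_n}\ \inf_{\pi\in\Pi}\mathbf E_\pi\log(r^Tb).$$
Write $V=r^Tb^\star$. Since $g\ge0$, we have $V>0$ on every outcome charged by a member of $\Pi$. The remaining outcomes never occur, and we set $V=1$ on them.

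**Sequential play.** A *strategy* $\Lambda$ chooses $b_t$ as a function of past outcomes. A *policy* of nature likewise chooses the distribution $\pi_t\in\Pi$ of outcome $t$. Wealth is $W_t$, with $W_0=1$. The guaranteed growth rate is
$$\Gamma(\Lambda)=\inf_{\text{policies}}\ \liminf_{T\to\infty}\frac1T\,\mathbf E\log W_T .$$
We call $\Lambda$ *growth optimal* if $\Gamma(\Lambda)\ge g$. Repeating $b^\star$ is growth optimal.

**Drawdown risk.** For $\alpha\in(0,1)$, define
$$D_\alpha(\Lambda)=\sup\ \mathbf P\big(W_t\le\alpha W_s\text{ for some }t>s\ \big|\ \text{history up to }s\big).$$
The supremum is over policies, times $s$, and histories of positive probability with $W_s>0$. For a constant bet it suffices to take $s=0$. For adaptive strategies the later times matter, since setting cash aside once protects the initial wealth at no cost in growth rate.

**Related work on drawdown.** For a known distribution, Maslov and Zhang [5] study the power law of drawdowns. Busseti, Ryu and Boyd [4] bound the drawdown probability by $\alpha^\lambda$ through the constraint $\mathbf E(r^Tb)^{-\lambda}\le1$, and relate it to mean-variance betting. We use their criterion throughout. Hard drawdown limits and the growth fraction $1-\alpha$ go back to [6, 7]; see also [8]. Hsieh imposes a drawdown surrogate on robust log-optimal portfolios [9] and studies hard limits under uncertain returns [10]. Forré [11] shows that a lower bound on expected log growth does not control the type-II error of a betting test, because rare large gains can carry the expectation. Several of our examples use that mechanism, within a prescribed uncertainty family and against every strategy.

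**Related work on least favorable distributions.** Huber and Strassen [12] showed that submodular capacities have distributions that are least favorable for many criteria at once, and proved a converse for tests. Schied [13] applied this to investment. The sufficiency half of our Theorem 1 is an instance of their principle. The form of the worst-case density in a power divergence ball is standard [15]. The exponent $1-1/a$ appears in change-of-measure bounds based on Hölder's inequality [14]. Those bounds lose a constant factor in every round, so they give nothing over an infinite horizon. We show that this factor disappears at the robust Kelly bet.

**Contribution**

- We find the supremum of $D_\alpha(b^\star)$ over markets for the uncertainty families of [1], as shown in the table. The lower bounds in its last three rows hold for every growth optimal strategy. We also characterize the sets that keep the classical bound.
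- For the families in Theorem 4, we find the exact worst-case trade-off between growth and drawdown over all strategies.
- We give a sharp remedy among constant bets when payoffs are bounded, and a drawdown guarantee for sufficiently cautious robust mean-variance bets.

| Uncertainty family (parameter ranges as in the theorems) | Drawdown risk |
|---|---|
| Box, total variation ball | at most $\alpha$ |
| Power divergence ball, $a>1$ | supremum $\alpha^{1-1/a}$ |
| KL, Hellinger, reverse KL, Neyman ball | supremum $1$ |
| Polyhedron, $\ell_p$ ball ($1<p<\infty$), Wasserstein ball, moment set | supremum $1$ |

## 2 Drawdown bounds for distributional robust Kelly strategy

The proofs for this section are in Section 6.

**Box and submodular uncertainty sets.** Let $v(E)=\max_{\pi\in\Pi}\pi(E)$. Call $\Pi$ *submodular* if
$$v(E\cup E')+v(E\cap E')\le v(E)+v(E')\quad\text{for all events }E,E',$$
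and $\Pi=\{\pi\in S_K\mid\pi(E)\le v(E)\text{ for all }E\}$. Boxes and total variation balls are standard examples.

**Theorem 1.** *The set $\Pi$ is submodular if and only if, for every return matrix, every robust Kelly bet satisfies $D_\alpha(b^\star)\le\alpha$ for all $\alpha\in(0,1)$.*

In particular, for $K\ge3$, every Euclidean ball of positive radius in the relative interior of the simplex loses the classical bound for some returns.

**Divergence based uncertainty sets.** The power divergence of order $a$ is generated by
$$f_a(t)=\frac{t^a-1-a(t-1)}{a(a-1)},$$
with limits taken at $a=0,1$. The orders $2,1,\frac12,0,-1$ give the Pearson, KL, Hellinger, reverse KL and Neyman divergences. The ball of radius $\epsilon>0$ is
$$\Pi=\Big\{\pi\in S_K\ \Big|\ \sum_i\pi_i^{\rm nom}f_a(\pi_i/\pi_i^{\rm nom})\le\epsilon\Big\}.$$
Call the radius *nontrivial* if $1+a(a-1)\epsilon>0$. This can fail only for $0<a<1$, and then every ball of that radius is the whole simplex. Set $\lambda_a=1-1/a$ for $a>1$, and $\lambda_a=0$ for $a\le1$.

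**Theorem 2.** *Fix $a\in\mathbb R$, a nontrivial radius $\epsilon$, and $\alpha\in(0,1)$. Consider markets whose uncertainty set is a ball of this order and radius.*

*(i) Every robust Kelly bet satisfies*
$$\max_{\pi\in\Pi}\mathbf E_\pi V^{-\lambda_a}\le1,\qquad D_\alpha(b^\star)\le\alpha^{\lambda_a}.$$

*(ii) For every $\beta\in[0,\alpha^{\lambda_a})$, there is such a market, with $g>0$, one risky bet and at most four outcomes, in which every growth optimal strategy has $D_\alpha>\beta$.*

The answer does not depend on the radius. Under a Pearson ball, however small, the worst-case chance of losing 99% is 10%, against at most 1% without uncertainty.

The main step in (i) is to express the divergence budget through the least favorable distribution. The bound then follows from the concavity of $(x^{1/k}-1)^k(\log x)^{1-k}$, where $k=a/(a-1)$.

**Bounded returns.** The examples for Theorem 2 use very large payoffs. For $a\ge1$, excluding such payoffs does not improve the exponent.

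**Theorem 3.** *Fix $M>1$ and $\epsilon>0$. Consider markets with three outcomes, one risky bet, returns at most $M$, and a ball of radius $\epsilon$.*

*(i) For KL balls and any $\alpha,\beta\in(0,1)$, there is such a market with $g>0$ in which every growth optimal strategy has $D_\alpha>\beta$.*

*(ii) For balls of order $a>1$ and any $\lambda>\lambda_a$, there is such a market with $D_\alpha(b^\star)>\alpha^\lambda$ for all sufficiently small $\alpha$.*

## 3 Theoretical limits of drawdown control under uncertainty

We now allow the gambler to give up growth in exchange for safety. The proofs are in Section 7.

**Arbitrary strategies.** Consider any one of the following families, with its parameters fixed.

1. Power divergence balls of order $0<a\le1$ and nontrivial radius $\epsilon$.
2. Balls $\{\pi\in S_K\mid\|\pi-\pi^{\rm nom}\|_p\le\epsilon\}$, with $1<p<\infty$ and $0<\epsilon<1$.
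3. Wasserstein balls of radius $\epsilon>0$, for one risky bet, with cost equal to the absolute difference of log returns. These sets are polyhedra.
4. The moment sets of Delage and Ye [16], with $\varrho_1>0$ and $\varrho_2>1$:
$$(\mathbf E_\pi\tilde r-\mu_0)^T\Sigma_0^{-1}(\mathbf E_\pi\tilde r-\mu_0)\le\varrho_1,\qquad \mathbf E_\pi(\tilde r-\mu_0)(\tilde r-\mu_0)^T\preceq\varrho_2\Sigma_0 .$$
Here $\tilde r$ is the vector of risky returns, with nominal mean $\mu_0$ and nominal covariance $\Sigma_0\succ0$.

**Theorem 4.** *Let $\alpha\in(0,1)$.*

*(i) In every market, some strategy has $D_\alpha=0$ and $\Gamma\ge(1-\alpha)g$.*

*(ii) For each family above, each $\beta\in[0,1)$ and each $\eta>0$, the family contains a market with $g>0$ in which every strategy satisfies*
$$D_\alpha(\Lambda)\le\beta\quad\Longrightarrow\quad\Gamma(\Lambda)\le(1-\alpha+\eta)\,g .$$

Part (i) is the strategy of [6, 7] in discrete time. The new statement is (ii). Taking $\eta<\alpha$ shows that the supremum of $D_\alpha(b^\star)$ is $1$ in each family.

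The idea is to build a market that normally pays a small steady gain. Nature can make losses much more frequent, provided it also admits a far rarer jackpot. It does so in exactly those rounds where the gambler stakes noticeably more than $1-\alpha$. The first sign of the change is then, with high probability, the loss itself.

**Fractional bets.** For $x\in[0,1]$, the bet $xb^\star+(1-x)e_n$ has wealth factor at least $V^x$, so it guarantees growth $xg$. For balls of order $a>1$, Theorem 2 and Lemma 2 below show that $x=1-1/a$ restores the bound $\alpha$. Thus half Kelly suffices for Pearson balls. For general sets, a bound on payoffs gives a safe fraction.

**Theorem 5.** *Suppose all returns are at most $M>1$, and let*
$$\rho(M)=\frac1{\log M}-\frac1{M-1}\in\Big(0,\frac12\Big).$$
*The bet $\rho(M)b^\star+(1-\rho(M))e_n$ has $\Gamma\ge\rho(M)g$ and $D_\alpha\le\alpha$ for all $\alpha$. Among constant bets with $D_\alpha\le\alpha$ for all $\alpha$, no larger fraction of $g$ can be guaranteed across these markets.*

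**Mean-variance bets.** A sufficiently cautious mean-variance bet needs no assumption on the set or the payoffs.

**Theorem 6.** *Let $c\in(0,1]$ and $\kappa\ge2/c$. Suppose $b$ maximizes*
$$\min_{\pi\in\Pi}\Big(\mathbf E_\pi r^Tb-\frac\kappa2\operatorname{Var}_\pi r^Tb\Big)$$
*over $b\in S_n$ with $b_n\ge c$. Then $D_\alpha(b)\le\alpha$ for all $\alpha$.*

By Theorem 4 with $\alpha=\beta$ close to $1$, this bet earns an arbitrarily small fraction of $g$ in some markets.

## 4 Numerical example

Let one risky bet return $(\frac12,\,1.1,\,16)$. Let $\Pi$ be the segment joining $\pi'=(0,1,0)$ and $\pi''=(\frac34,0,\frac14)$. Staking everything gives log growth 9.5% under $\pi'$ and 17.3% under $\pi''$. Any smaller stake does worse under $\pi'$, so the robust Kelly bet stakes everything. A Kelly gambler who knew $\pi''$ would stake 45%.

Under IID outcomes from $\pi''$, the walk $\log_2W_t$ has steps $-1$ and $+4$. The probability $z$ of ever halving is the root in $(0,1)$ of $z=\frac34+\frac14z^5$. The probability of ever reaching $2^{-j}$ is $z^j$.

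| Level $\alpha$ | $1/2$ | $1/16$ | $1/128$ |
|---|---|---|---|
| Classical bound | 0.500 | 0.063 | 0.008 |
| Robust Kelly bet under $\pi''$ | 0.888 | 0.622 | 0.436 |

By Theorem 5, the stake $\rho(16)\approx0.294$ restores the classical bound against every policy.

## 5 Discussion about how to choose the uncertainty set

**Shape of the set.** Sun and Boyd compare uncertainty sets by tractability and by the balance between coverage and tightness. Drawdown is a third criterion. Boxes keep the classical guarantee, and Pearson balls keep it once the stake is halved. With KL balls, maximal robust growth is incompatible with any uniform drawdown guarantee.

**Scope.** Our lower bounds are worst cases over nominal distributions and returns, and a given market may be much safer. Lemma 2 provides an exact test of the bound $\alpha^\lambda$ for a given constant bet. We have not determined the full trade-off between growth and drawdown for $a>1$ or $a\le0$, or for adaptive strategies with bounded payoffs.

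## 6 Supplementary Material: Proof of theorems in section 2

We write $\mathbf E_\star$ and $\mathbf E_0$ for expectations under $\pi^\star$ and $\pi^{\rm nom}$. The first two lemmas are standard in substance; compare [4, 19].

**Lemma 1.** *For each robust Kelly bet, some minimizer $\pi^\star$ of $\mathbf E_\pi\log V$ over $\Pi$ satisfies $\mathbf E_\star V^{-1}\le1$.*

*Proof.* For $\delta\in(0,1)$, let $\pi^\delta$ minimize $\mathbf E_\pi\log((1-\delta)V+\delta)$. Then
$$\mathbf E_{\pi^\delta}\log((1-\delta)V+\delta)\le g\le\mathbf E_{\pi^\delta}\log V.$$
Let $\pi^\star$ be a limit point as $\delta\downarrow0$. The first inequality shows that it is a minimizer. Subtracting the outer terms, dividing by $\delta$ and passing to the limit gives $\mathbf E_\star(V^{-1}-1)\le0$. □

**Lemma 2.** *Let a constant bet have wealth factor $U>0$, and let $\lambda>0$. If $\max_{\pi\in\Pi}\mathbf E_\pi U^{-\lambda}\le1$, then $D_\alpha\le\alpha^\lambda$ for all $\alpha$. Otherwise $D_\alpha>\alpha^\lambda$ for all small $\alpha$.*

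*Proof.* In the first case, $W_t^{-\lambda}$ is a nonnegative supermartingale under every policy, and the maximal inequality applies.

Otherwise, use IID outcomes from a $\pi$ with $\mathbf E_\pi U^{-\lambda}>1$. If $\mathbf E_\pi\log U\le0$, the walk $\log W_t$ is almost surely unbounded below. If $\mathbf E_\pi\log U>0$, there is $\theta\in(0,\lambda)$ with $\mathbf E_\pi U^{-\theta}=1$. The martingale $W_t^{-\theta}$ tends to zero. Stopped when $W_t\le\alpha$, it is bounded by $(\alpha\min U)^{-\theta}$. Optional stopping gives $D_\alpha\ge(\alpha\min U)^\theta$, which exceeds $\alpha^\lambda$ for small $\alpha$. □

**Lemma 3.** *Suppose there is one risky bet, with return $V>0$, and some minimizer $\pi^\star$ of $\mathbf E_\pi\log V$ has $\mathbf E_\star V^{-1}<1$.*

*(i) Staking everything is the unique robust Kelly bet, and $g>0$.*

*(ii) Fix $\pi\in\Pi$. Let $q$ be the probability, under IID outcomes from $\pi$, that the wealth of this bet falls strictly below $\alpha$ with all outcomes up to that time in the support of $\pi^\star$. Then every growth optimal strategy has $D_\alpha\ge q$.*

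*Proof.* Put $d=1-\mathbf E_\star V^{-1}>0$. For a stake $x\in[0,1]$, the inequality $\log(1+z)\le z$ gives
$$\mathbf E_\star\log(xV+1-x)\le\mathbf E_\star\log V-d(1-x).$$
So $x=1$ is uniquely optimal, and $g=\mathbf E_\star\log V\ge-\log\mathbf E_\star V^{-1}>0$.

Let $x_t$ be the stakes of a growth optimal strategy. Under IID outcomes from $\pi^\star$, the display forces $T^{-1}\sum_{t\le T}\mathbf E(1-x_t)\to0$. Fix $N$ and $\delta>0$, and let $p$ be the least positive entry of $\pi^\star$. There are a time $s$ and a history of positive probability, given which $\sum_{t=s+1}^{s+N}(1-x_t)$ has mean at most $\delta p^N$. Hence $x_t\ge1-\delta$ in these $N$ rounds, along every continuation in the support of $\pi^\star$.

There are finitely many such continuations. For small $\delta$, each one that takes the robust Kelly wealth strictly below $\alpha$ also takes $W_t/W_s$ below $\alpha$. Let nature switch to $\pi$ after time $s$, and then let $N\to\infty$. □

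**Proof of Theorem 1**

We use two classical facts [17, 18].

- The Lovász extension of $v$ is the function that equals $v$ on indicator vectors and is linear on each cone of vectors with a fixed coordinate order. It is convex exactly when $v$ is submodular.
- In that case it is the support function of the base polytope of $v$, and for every chain of events some point of that polytope attains $v$ on the whole chain.

*Sufficiency.* Let $\bar V=\max V$. For every $\pi$,
$$\mathbf E_\pi\log V=\log\bar V-\int_0^{\bar V}\pi(V\le z)\frac{dz}z,\qquad \mathbf E_\pi V^{-1}=\frac1{\bar V}+\int_0^{\bar V}\pi(V\le z)\frac{dz}{z^2}.$$
The events $\{V\le z\}$ form a chain, so one member of $\Pi$ maximizes all their probabilities. The minimizer $\pi^\star$ of Lemma 1 must therefore do so for almost every $z$. Hence it maximizes $\mathbf E_\pi V^{-1}$, and Lemma 2 applies with $\lambda=1$.

*Necessity.* Let $y\in\mathbb R^K$ have distinct entries, labeled so that $y_1<\dots<y_K$. Let $\pi^\star$ minimize $\pi^Ty$ over $\Pi$. For $\theta>0$ and $c>\mathbf E_\star e^{-\theta y}$, offer one risky bet with return $ce^{\theta y}$. By Lemma 3, the robust Kelly bet stakes everything. The assumed drawdown bound and Lemma 2 give $\mathbf E_\pi e^{-\theta y}\le c$ on $\Pi$. Letting $c$ decrease, we obtain
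$$\sum_i(\pi_i-\pi_i^\star)e^{-\theta y_i}\le0\qquad\text{for all }\pi\in\Pi,\ \theta>0.$$
As $\theta\to\infty$, the first nonzero term determines the sign. So $\pi^\star$ is the lexicographically largest member of $\Pi$, and it depends only on the order of the entries of $y$.

The support function of $\Pi$ is thus linear on each ordering cone, so it is the Lovász extension of $v$. It is convex, so $v$ is submodular and $\Pi$ is its base polytope. □

**Lemma 4.** *For $k>1$, the function $F(x)=(x^{1/k}-1)^k(\log x)^{1-k}$ is concave on $(1,\infty)$.*

*Proof.* Let $\psi(u)=\log F(e^u)$ and $z=u/(2k)$. The function $\mathcal L(z)=\coth z-1/z$ satisfies $0<\mathcal L<1$ and $\mathcal L'=1-\mathcal L^2-2\mathcal L/z$ for $z>0$. Differentiation gives
$$\psi'=\frac12+\frac{\mathcal L}2+\frac1u,\qquad\psi''=\frac{\mathcal L'}{4k}-\frac1{u^2}.$$
At $x=e^u$, therefore,
$$\frac{x^2F''}{F}=\psi''+\psi'^2-\psi'=\frac{\mathcal L^2-1}4+\frac{\mathcal L'+2\mathcal L/z}{4k}=-\frac{1-\mathcal L^2}4\Big(1-\frac1k\Big)<0.\qquad\square$$

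**Proof of Theorem 2(i)**

There is nothing to prove for $a\le1$. Let $a>1$, $k=a/(a-1)$ and $C=1+a(a-1)\epsilon$. Outcomes of nominal probability zero are impossible, so we discard them. In terms of $h=\pi/\pi^{\rm nom}$, the ball is
$$h\ge0,\qquad\mathbf E_0h=1,\qquad\mathbf E_0h^a\le C.$$

Take $\pi^\star$ from Lemma 1, with density $h^\star$. Slater's condition holds at $h=1$. So there are multipliers $\tau\in\mathbb R$ and $\xi\ge0$ with
$$\log V-\tau+\xi\,(h^\star)^{a-1}\ge0,$$
with equality wherever $h^\star>0$, and with $\xi\,(\mathbf E_0(h^\star)^a-C)=0$.

If $\xi=0$, then $V\ge e^\tau$ everywhere and $e^{-\tau}=\mathbf E_\star V^{-1}\le1$. Hence $V\ge1$, and we are done.

Otherwise the constraint is active, and
$$h^\star=u^{k-1}/Z,\qquad u=(\tau-\log V)_+,\qquad Z=\mathbf E_0u^{k-1}.$$
Note that $u>0$ on the support of $\pi^\star$. Take norms under $\pi^{\rm nom}$. Since $(k-1)(a-1)=1$,
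$$\|h^\star\|_a=Z^{-1/k}(\mathbf E_\star u)^{1/a},\qquad\|e^{u/k}-1\|_k=Z^{1/k}\big(\mathbf E_\star F(e^u)\big)^{1/k}.$$
Every $\pi\in\Pi$ has $\|h\|_a\le\|h^\star\|_a$. Hölder's inequality gives
$$\mathbf E_\pi e^{u/k}\le1+(\mathbf E_\star u)^{1/a}\big(\mathbf E_\star F(e^u)\big)^{1/k}.$$

Put $w=\log\mathbf E_\star e^u>0$. Jensen's inequality and Lemma 4 give $\mathbf E_\star u\le w$ and $\mathbf E_\star F(e^u)\le F(e^w)$. The right side above is therefore at most
$$1+w^{1/a}(e^{w/k}-1)w^{-1/a}=e^{w/k}.$$
Finally, $V^{-1}\le e^{u-\tau}$ everywhere, with equality on the support of $\pi^\star$. Hence
$$\mathbf E_\pi V^{-1/k}\le e^{(w-\tau)/k}=(\mathbf E_\star V^{-1})^{1/k}\le1.$$
Since $1/k=\lambda_a$, Lemma 2 completes the proof. □

**Proof of Theorem 2(ii)**

The case $0<a\le1$ follows from Theorem 4(ii) with $\eta<\alpha$. Its proof is independent of this one and uses three outcomes and one risky bet.

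In the other cases, use four outcomes: loss, neutral, win and jackpot. Choose $0<\alpha_2<\alpha_1<\alpha$, and $B$ with $\alpha_2/\alpha_1+(1-\alpha_2)/B<1$. For $c,p\in(0,1)$ and $H>0$, set
$$V=(\alpha_1,1,B,e^H),\qquad\pi^\circ=(c\alpha_2,\,1-c,\,c(1-\alpha_2),\,0),\qquad\pi^{\rm nom}=(1-p)\pi^\circ+pe_4 .$$
Then $\mathbf E_{\pi^\circ}V^{-1}<1$. We will choose the parameters, independently of $H$, so that:

- (A) The minimizer of $\pi_4$ over $\Pi$ is unique and equals $(1-\delta)\pi^\circ+\delta e_4$ for some $\delta<1$.
- (B) Some $\pi\in\Pi$ has $\pi_1/(1-\pi_2)>\beta$.

These suffice. As $H\to\infty$, minimizers of $\mathbf E_\pi\log V$ converge to the distribution in (A). So for large $H$, Lemma 3 applies with a $\pi^\star$ that charges the first two outcomes. Under the distribution in (B), the first non-neutral outcome is a loss with probability greater than $\beta$.

*Case $a>1$.* Choose $\alpha_2$ and $\beta'$ with $\beta<\beta'<\alpha_2^{1-1/a}$. Choose $p$ with $(1-p)^{1-a}=C$. The ball is $\sum_i\pi_i^a(\pi_i^{\rm nom})^{1-a}\le C$. By the strict form of Jensen's inequality, its only member with $\pi_4=0$ is $\pi^\circ$. This gives (A).

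For $\pi=(c\beta',\,1-c,\,0,\,c(1-\beta'))$, the sum equals
$$C-cC\big(1-\beta'^{\,a}\alpha_2^{1-a}\big)+c^a(1-\beta')^ap^{1-a}.$$
This is below $C$ for small $c$, which gives (B).

*Case $a\le0$.* Take $p=c$. Since $f_a(0)=\infty$, the minimum of $\pi_4$ over $\Pi$ is positive. At a minimizer, the first three coordinates must be proportional to those of $\pi^\circ$. Otherwise, making them proportional would strictly reduce the divergence and leave room to lower $\pi_4$. This gives (A).

Fix $m\in(0,1)$ with $m/(1-a)+f_a(1-m)<\epsilon$. Let $\pi_1=m$, keep the nominal values of $\pi_3$ and $\pi_4$, and put the remaining mass on outcome 2. As $c\to0$, the divergence tends to $m/(1-a)+f_a(1-m)$, while $\pi_1/(1-\pi_2)\to1$. This gives (B). □

**Proof of Theorem 3**

*(i) Choice of constants.* Fix $\beta'\in(\beta,1)$. For small $\nu>0$, let $\mu=(1-\beta')\nu/2$. Let $\sigma>0$ solve
$$\log(\cosh\sigma+\mu\sinh\sigma)-\mu\sigma=\epsilon.\tag{1}$$
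The left side increases strictly from $0$ to $\infty$, and $\sigma$ has a positive limit as $\nu\to0$.

Let $d$ be the KL divergence of a $\pm1$ variable with mean $\nu$ from one with mean $\mu$. Since $d=O(\nu^2)$, we can fix $\nu$ with $d<\sigma\mu$. Then fix $\theta$ so large that, with $c=\sigma\nu/\theta$,
$$d+2c<\sigma\mu,\qquad e^{\sigma/\theta}<M,\qquad\cosh(\sigma/\theta)-\mu\sinh(\sigma/\theta)<1.$$

*The market.* Write $Q(\ell,z)=\big(\ell,\,(1-\ell)\frac{1-z}2,\,(1-\ell)\frac{1+z}2\big)$. For large $L$, set
$$y=\log V=(-L,\,-\sigma_L/\theta,\,\sigma_L/\theta),\qquad\pi^\star=Q(e^{-2L},\mu),\qquad\pi^{\rm nom}\propto\pi^\star e^{\theta y}.$$
As a function of $\sigma_L$, the divergence $\mathrm{KL}(\pi^\star\|\pi^{\rm nom})$ converges locally uniformly to the left side of (1). So we can choose $\sigma_L\to\sigma$ to make it exactly $\epsilon$. The ball is then
$$\Pi=\{\pi\mid\mathrm{KL}(\pi\|\pi^\star)\le\theta(\mathbf E_\pi y-\mathbf E_\star y)\}.\tag{2}$$
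In particular, $\pi^\star$ minimizes $\mathbf E_\pi y$. For large $L$ we have $V\le M$ and $\mathbf E_\star V^{-1}<1$. Lemma 3 applies, and $\pi^\star$ has full support.

*The drawdown.* Take $\pi=Q(\beta'c/L,\nu)$. The two sides of the inequality in (2) tend to $d+2\beta'c$ and $\sigma\mu$. Hence $\pi\in\Pi$ for large $L$.

Under IID outcomes from $\pi$, the finite-dimensional distributions of $L^{-1}\log W_{\lfloor Lt\rfloor}$ converge to those of $ct-N_t$, where $N$ is a Poisson process of rate $\beta'c$. This follows from the law of large numbers and the Poisson limit theorem.

In the compound Poisson risk model with zero initial capital, the ruin probability is the ratio of expected claims to premiums when that ratio is below one [19]. So $ct-N_t$ becomes negative with probability $\beta'$. By right continuity, there are $\delta>0$ and finitely many times at which its minimum is below $-\delta$ with probability greater than $\beta$.

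The portmanteau theorem now shows that, for large $L$, wealth falls below $e^{-\delta L}<\alpha$ with probability greater than $\beta$. Apply Lemma 3(ii).

*(ii)* Keep $k$ and $C$ as above. Let
$$V=(e^{-L},\sqrt M,M),\qquad u=\log(M/V),\qquad\pi^\star=(e^{-L}/L,\ 1-e^{-L}/L,\ 0).$$
Set $\pi_3^{\rm nom}=p$, and $\pi_i^{\rm nom}=(1-p)\pi_i^\star u_i^{1-k}/\mathbf E_\star u^{1-k}$ for $i=1,2$. Then $h^\star\propto u^{k-1}$, and
$$\mathbf E_0(h^\star)^a=(1-p)^{1-a}(\mathbf E_\star u^{1-k})^{a-1}\,\mathbf E_\star u.$$
The product of the last two factors tends to $1$ as $L\to\infty$. So we can make this quantity equal to $C$, with $p$ tending to a limit in $(0,1)$.

By the equality case of Hölder's inequality, $\pi^\star$ maximizes $\mathbf E_\pi u$ over the ball. Also $\mathbf E_\star V^{-1}\to M^{-1/2}<1$. By Lemma 3, the robust Kelly bet stakes everything.

Let $\ell=(C^{1/a}-1)(\pi_1^{\rm nom})^{1/k}$, which is of order $e^{-L/k}/L$. The triangle inequality for $\|\cdot\|_a$ shows that $\pi=(1-\ell)\pi^{\rm nom}+\ell e_1$ lies in the ball. Since $\lambda>1/k$, we have $\mathbf E_\pi V^{-\lambda}\ge\ell e^{\lambda L}\to\infty$. Apply Lemma 2. □

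## 7 Supplementary Material: Proof of theorems in section 3

**Proof of Theorem 4(i)**

Let $Z_t>0$ be the robust Kelly wealth, and let bars denote running maxima. In round $t$, hold $\alpha\bar W_{t-1}$ in cash and allocate the rest according to $b^\star$. By induction,
$$W_t=\bar W_t\big(\alpha+(1-\alpha)Z_t/\bar Z_t\big),\qquad \bar W_t=\bar W_{t-1}\big(\alpha+(1-\alpha)\bar Z_t/\bar Z_{t-1}\big).$$
The first identity gives $W_t>\alpha\bar W_t$, so $D_\alpha=0$. The second identity and the weighted AM–GM inequality give $\bar W_t\ge\bar Z_t^{1-\alpha}$. Hence $W_t\ge\alpha Z_t^{1-\alpha}$, and $\Gamma\ge(1-\alpha)g$. □

**Proof of Theorem 4(ii)**

We may assume $\eta<\alpha$, and it suffices to prove the bound with $2\eta$ in place of $\eta$.

*Step 1: traps.* Divide the outcomes into three classes: loss, calm and jackpot. Write $\ell(\pi)$ and $j(\pi)$ for the probabilities of a loss and a jackpot. For $A>1$, call a market an *$A$-trap* if there are $m\in(0,1)$, $L\ge0$ and $\pi',\pi''\in\Pi$ with the following properties.

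- (T1) We have $j(\pi')=0$, $\ell(\pi'')=m$ and $j(\pi'')\le m/A$. The conditional distribution given a calm outcome is the same under $\pi'$ and $\pi''$.
- (T2) Every $\pi\in\Pi$ satisfies $\ell(\pi)\le m/A+Lj(\pi)$.
- (T3) Put $\gamma=m/\sqrt A$ and $\Delta=\gamma+\log(2/\eta)$. The first bet returns $\eta/2$ on losses, $e^\gamma$ on calm outcomes, and at least $e^{\gamma+L\Delta}$ on jackpots. All other bets have returns in $(0,1]$.

Below, $o(1)$ refers to $A\to\infty$, uniformly over traps and strategies. Staking everything on the first bet gives, for every $\pi\in\Pi$, growth at least
$$\gamma-\Delta\ell(\pi)+L\Delta j(\pi)\ge\gamma-\Delta m/A.$$
Therefore
$$g\ge(1-o(1))\gamma>0.\tag{3}$$

*Step 2: many large stakes cause a drawdown.* Fix a strategy with $D_\alpha\le\beta$. Let $x_t$ be its stake on the first bet, and call round $t$ *bold* if $x_t\ge1-\alpha+\eta$. Set
$$N=\lceil A^{1/4}/m\rceil,\qquad J=\lceil A^{1/8}/m\rceil.$$
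Then $Nm/A$, $N\gamma$, $J/N$ and $(1-m)^J$ are all $o(1)$.

Fix a history that has positive probability under IID outcomes from $\pi'$. Let $q$ be the conditional probability, under that law, that at least $J$ of the next $N$ rounds are bold. We claim that $q\le\beta+o(1)$.

Generate those rounds as follows. First draw $N$ independent calm outcomes from the common conditional distribution. Then, round by round, replace the drawn outcome by a loss or jackpot outcome with the probabilities chosen by nature.

Under $\pi'$, some replacement occurs with probability at most $Nm/A$. So with probability at least $q-Nm/A$, the strategy has at least $J$ bold rounds along the unreplaced calm sequence.

Now let nature use $\pi''$ in bold rounds and $\pi'$ in the others. Condition on a calm sequence with at least $J$ bold rounds. No replacement occurs with probability at most $(1-m)^J$. A jackpot, or a loss in a round that is not bold, occurs with probability at most $Nm/A$.

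Outside these two events, the first replacement is a loss in a bold round. Wealth has then been multiplied by at most
$$e^{N\gamma}(\alpha-\eta+\eta/2),$$
which is below $\alpha$ for large $A$. Thus $\beta\ge D_\alpha\ge q-o(1)$, as claimed.

*Step 3: large stakes are rare.* For large $A$, we have $q\le\beta':=(1+\beta)/2$ after every such history. Use IID outcomes from $\pi'$, and let $Y$ count the bold rounds in a block of $N$ rounds. Conditioning after every $J$th bold round gives $\mathbf P(Y\ge iJ)\le\beta'^{\,i}$. Hence
$$\mathbf EY\le J/(1-\beta')=o(1)\,N.$$
There are no jackpots under $\pi'$, so the log gain in round $t$ is at most $x_t(e^\gamma-1)$. Together with (3), this gives, for large $A$,
$$\Gamma(\Lambda)\le(1-\alpha+\eta+o(1))(e^\gamma-1)\le(1-\alpha+2\eta)g .$$

*Step 4: each family contains $A$-traps for all large $A$.* By compactness, (T2) holds for some $L$ whenever $\ell<m/A$ on $\Pi\cap\{j=0\}$. In the first two families the set does not depend on the returns, so we can define the returns by (T3) afterwards. Three-outcome vectors are ordered as loss, calm, jackpot.

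*Power divergence, $0<a\le1$.* Since the radius is nontrivial, there is $p\in(0,1)$ with
$$(1-p)f_a\big(1/(1-p)\big)+pf_a(0)=\epsilon.$$
Set $\pi'=(c,1-c,0)$ and $\pi^{\rm nom}=(1-p)\pi'+pe_3$. By strict convexity, $\pi'$ is the only member of the ball with $j=0$.

Let $m=2Ac$ and $\pi''=(m,\,1-m-2c,\,2c)$. For fixed $A$, as $c\to0$, the divergence of $\pi''$ is
$$\epsilon+O(c)+p\big(f_a(2c/p)-f_a(0)\big).$$
Since $f_a'(0+)=-\infty$, this is below $\epsilon$ for small $c$. Also $\ell(\pi')=c<m/A$.

*Norm balls.* Use one loss, one jackpot and $d$ calm outcomes. The nominal distribution gives mass $w$ to the jackpot and spreads the rest evenly over the calm outcomes, where $w^p(1+(d+1)^{1-p})=\epsilon^p$. By strict convexity, the only member $\pi'$ with $j=0$ spreads the mass $w$ evenly over the other $d+1$ outcomes. So $\ell(\pi')=w/(d+1)$.

Since $p>1$, we can fix a small $m$ with $m^p+(\epsilon-m/A)^p<\epsilon^p$. Let $\pi''$ have $\ell=m$, $j=m/A$ and equal calm probabilities. As $d\to\infty$,
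$$\|\pi''-\pi^{\rm nom}\|_p^p\to m^p+(\epsilon-m/A)^p,\qquad\ell(\pi')\to0.$$
A large $d$ therefore gives (T1) and (T2).

*Wasserstein balls.* Take $L=A$ and $m=\min\{1/2,\ \epsilon/(1+\log(2/\eta))\}$. Use log returns $(\gamma-\Delta,\,\gamma,\,\gamma+A\Delta)$. Let $\pi^{\rm nom}=(0,1-w,w)$ with $w=\epsilon/(A\Delta)$, which is below $1$ for large $A$.

The transport distance to $\pi^{\rm nom}$ is $\Delta\ell+A\Delta|j-w|$. So the ball is $\{\ell+A|j-w|\le Aw\}$, on which $\ell\le Aj$. It contains $\pi'=(0,1,0)$. Since $m\le Aw$, it also contains $\pi''=(m,\,1-m-m/A,\,m/A)$.

*Moment sets.* Take $L=A$ and $m=1/2$, with two outcomes in each class. The first bet is as in (T3), with jackpot returns $e^{\gamma+A\Delta}$ and a large number $X$. The second bet returns $\frac12+\frac14\zeta$, where $\zeta=\pm\sqrt{1+1/A}$ on the losses, $\zeta=\pm1$ on the calm outcomes, and $\zeta=0$ on the jackpots.

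The nominal distribution gives mass $1/(2\varrho_2)$ to each calm outcome, $1/X$ to the second jackpot, and the rest to the first jackpot. Then $\Sigma_0$ is diagonal, $\mathbf E_0\zeta=0$ and $\mathbf E_0\zeta^2=1/\varrho_2$. The second diagonal entry of the matrix constraint reads $\mathbf E_\pi\zeta^2\le1$, which is equivalent to $\ell\le Aj$. This gives (T2).

Let $\pi'$ and $\pi''$ be symmetric in the sign of $\zeta$ and put no mass on the second jackpot, with $(\ell,j)=(0,0)$ and $(\frac12,\frac1{2A})$ respectively. For both, $\mathbf E\zeta=0$, $\mathbf E\zeta^2=1$, and the off-diagonal moments vanish. As $X\to\infty$, the nominal mean of the first bet stays bounded and its nominal variance tends to infinity. So both distributions satisfy both constraints for large $X$. □

**Proof of Theorem 5**

Extend $\rho$ to $(0,\infty)$ by the same formula, with $\rho(1)=1/2$. Then $\rho(z)=\frac12-\frac12\mathcal L(\frac12\log z)$, where $\mathcal L$ is the odd, increasing function from Lemma 4. So $\rho$ is decreasing, with values in $(0,1)$.

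For $x\in(0,1)$ and $z\ne1$, the product $(z-1)\log z$ is positive, and rearranging gives
$$\frac1{1+x(z-1)}\le1-x\log z\quad\Longleftrightarrow\quad x\le\rho(z).$$
Take $x=\rho(M)$ and $z=V\le M$. For every $\pi\in\Pi$,
$$\mathbf E_\pi(1-x+xV)^{-1}\le1-xg\le1.$$
Lemma 2 gives the drawdown bound, and $1-x+xV\ge V^x$ gives the growth bound.

For sharpness, let the risky return be $(e^{-\delta},e^{\delta^2},M)$ for small $\delta>0$. Let $\Pi$ be the segment joining $(0,1,0)$ and $(1-p,0,p)$, where $p=(\delta+\delta^2)/(\delta+\log M)$. Both endpoints give expected log return $\delta^2$, and no stake does better under the first. Hence $g=\delta^2$.

Suppose a constant stake $x>0$ has $D_\alpha\le\alpha$ for all $\alpha$. Lemma 2, applied at the second endpoint, gives
$$x\le\frac p{1-e^{-\delta}}-\frac{1-p}{M-1}=\rho(M)+o(1)\qquad(\delta\to0).$$
Its growth under the first endpoint is at most $x(e^{\delta^2}-1)\le(\rho(M)+o(1))g$. □

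**Proof of Theorem 6**

Let $U=r^Tb\ge c$. Fix $\pi\in\Pi$ and put $\mu=\mathbf E_\pi U$. Cash is feasible, so $\mu-1\ge\frac\kappa2\operatorname{Var}_\pi U\ge\operatorname{Var}_\pi U/c$. Take expectations in the identity
$$\frac1U=\frac1\mu-\frac{U-\mu}{\mu^2}+\frac{(U-\mu)^2}{\mu^2U}.$$
This gives
$$\mathbf E_\pi U^{-1}\le\frac1\mu+\frac{\mu-1}{\mu^2}=1-\Big(1-\frac1\mu\Big)^2\le1.$$
Apply Lemma 2. □
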